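# Over-the-Air Federated Learning from Geographically Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air (OTA) federated learning (FL) lets users train a common model by transmitting simultaneously on one wireless channel. Its guarantees deteriorate when the server cannot hear every user well. In this paper we determine how long training must take when $N$ users with heterogeneous data are spread over a planar grid, received power decays with path-loss exponent $\alpha>2$, and each user obeys a power limit in every time slot. We develop a multi-stage algorithm in which groups of users pool their power, and we prove a converse that holds for all protocols, even with a free error-free downlink. For smooth and strongly convex objectives, the two bounds give the joint dependence of the learning time on the network size, the model dimension and the signal-to-noise ratio. They agree up to a factor that is polylogarithmic in $N$, or subpolynomial when $\alpha=4$. For a fixed model, the communication time is $N^{o(1)}$ if $\alpha\le4$, $N^{(\alpha-4)/2+o(1)}$ if $4<\alpha<5$, and $N^{1/2+o(1)}$ if $\alpha\ge5$. No bound based on average power can yield this law. Our converse instead follows a randomly growing cut backwards in time.

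## I. Introduction

In federated learning (FL), many users train one model while keeping their data [2]. Communication is a main cost of this procedure, and over-the-air (OTA) FL reduces it by letting the wireless channel add the users' signals. Sery, Shlezinger, Cohen and Eldar [1] showed that with time-varying precoding, in an algorithm named COTAF, this approach retains the $O(1/T)$ convergence rate of error-free local stochastic gradient descent (SGD) on heterogeneous data.

They also pointed out that such schemes need all users to be in one geographical area, and conjectured that OTA aggregation can be made part of a multi-stage system. The restriction matters most for heterogeneous data, since distant users then hold information that nearby users cannot replace. This raises a basic question: how fast can a geographically extended wireless network learn, if any number of stages and any form of cooperation are allowed?

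Hierarchical and device-to-device versions of OTA FL have been analyzed for prescribed architectures [3], [4]. Lower bounds in decentralized optimization assume a communication graph whose diameter limits the speed [5], but a radio signal reaches every user at once, however weakly. Capacity scaling laws [6] use the physical channel and measure long-run throughput, which does not determine the duration of a training round. The information-theoretic bounds on computation time in [9] concern networks of independent point-to-point links. The closest works are those on wireless averaging [7], [8]. In particular, Nokleby et al. [8] showed that hierarchical cooperation is nearly optimal in time and total energy when $\alpha<4$ and the phases are aligned. Their model declares a link present above a power threshold, and their general lower bound on time is a constant.

Here we answer the question for the Gaussian network itself. Consider $N=n^2$ users, a model with $d$ parameters, and a signal-to-noise ratio (SNR) $\rho\ge1$. Put $\gamma=\alpha-4$. For $\alpha>4$ define an *energy time* and a *propagation time* for the distance $r$,

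$$
\tau_e(r)=\Big(\frac{d\,r^{\gamma}}{\rho}\Big)^{\frac1{\gamma+2}},\qquad
\tau_p(r)=\begin{cases} r^{\gamma}d^{(1-\gamma)/2}/\rho, & 4<\alpha<5,\\ r/\rho^{1/\gamma}, & \alpha\ge5,\end{cases}
\tag{1}
$$

and set both to zero for $\alpha\le4$. We prove that, up to subpolynomial factors, accurate learning takes the time needed over error-free channels plus

$$
\tau=1+d/\rho+\tau_e(n)+\tau_p(n). \tag{2}
$$

The main contribution is the propagation time. It is due to the power limit holding in each slot, and we show that it disappears if power is limited only on average.

The converse combines two known ideas: information percolation [10], [11] and moving cuts [12]. We treat some distance scales by percolation and charge the others for the energy that crosses the resulting random cut. The algorithm builds on hierarchical cooperation [6], [8], and its inner recursion follows the quantum state-transfer protocol of Tran et al. [13]. The thresholds $4$ and $5$ also occur in planar quantum systems with power-law interactions [13], [14] and in long-range first-passage percolation [15]. Those results do not cover noisy networks with arbitrary coding.

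Section II describes the system. Section III presents the algorithm and the matching bounds, Section IV evaluates them in several regimes, and Section V concludes. Longer proofs are collected in the appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|_\infty$ for the maximum norm, and $\gamma_+=\max(\gamma,0)$. Information is measured in nats. The positive constants $c,C$ depend only on $\alpha$. The symbol $\Lambda$ denotes a factor of at most $C(\log N)^C$ if $\alpha\ne4$, and at most $e^{C\sqrt{\log N}}$ if $\alpha=4$. All three may change from line to line.

## II. System Model

We describe the learning task in Subsection II-A and the channel in Subsection II-B, and define the learning time in Subsection II-C.

### A. Federated Learning

The users occupy the grid $\{1,\dots,n\}^2$, where $n\ge8$ is a power of two. An arbitrary user $o$ acts as the server. In each time slot, user $u$ draws an independent sample $\xi$ from a local distribution $\mathcal X_u$, which may be the empirical distribution of a data set. For a loss function $l$ and a model $\theta\in\mathbb R^d$, let

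$$
f_u(\theta)=\mathbb E_{\xi\sim\mathcal X_u}\,l(\xi;\theta),\qquad F(\theta)=\frac1N\sum_u f_u(\theta).
$$

The minimizer of $F$ is $\theta^\star$, and $F^\star=F(\theta^\star)$. We assume the following.

- **AS1.** Each $f_u$ is $L$-smooth and $\mu$-strongly convex. We put $\kappa=L/\mu$.
- **AS2.** For every $\theta$ and $u$, the gradient $\nabla l(\xi;\theta)$ has mean $\nabla f_u(\theta)$ and total variance at most $M^2$.
- **AS3.** For every $u$, $f_u(\theta^\star)-\min f_u\le\Gamma$. Also $\|\theta^\star\|\le D$, where $D^2\ge\max(2\Gamma/\mu,\,M^2/\mu^2)$.

Here $\Gamma$ is a per-user version of the degree of heterogeneity in [1]. Identically distributed data satisfy AS3 with $\Gamma=0$.

### B. Communication Channel Model

As in [1], a slot carries one $d$-dimensional vector. We call its entries subcarriers. In slot $t$, user $u$ sends $x_t^u\in\mathbb C^d$, and user $v$ receives

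$$
y_t^v=\sum_{u\ne v}\|u-v\|^{-\alpha/2}e^{\mathrm j\phi_t^{vu}}x_t^u+w_t^v,\qquad w_t^v\sim\mathcal{CN}(0,\sigma_w^2I_d). \tag{3}
$$

The phases are uniform, and all phases and noise vectors are independent of each other and of the data. This is the phase-fading model of [6]. The collection of all phases is denoted by $\Phi$. Every transmission must satisfy

$$
\|x_t^u\|^2\le P. \tag{4}
$$

We assume $\rho=P/\sigma_w^2\ge1$ and normalize $\sigma_w^2=1$.

### C. Problem Formulation

A *protocol* lets each transmission be any function of the sender's samples and past receptions, of private and shared randomness, and of $\Phi$. Local computation is unlimited. After every slot, the server may also broadcast anything it knows over a free error-free downlink. After $T$ slots it outputs a model $\hat\theta$.

The *learning time* $T^\star(\varepsilon)$ is the least $T\ge1$ for which some protocol guarantees $\mathbb E F(\hat\theta)-F^\star\le\varepsilon$ on every problem satisfying AS1–AS3.

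Our converse allows all these resources. Our algorithm uses no downlink, and a transmitter needs only the current phases towards its intended receivers.

## III. The Multi-Stage Over-the-Air Federated Learning Algorithm

We describe the algorithm in Subsection III-A and establish its optimality in Subsection III-B. Subsection III-C treats average power constraints, and Subsection III-D discusses the results.

### A. Precoding and Reception Algorithm

For a power of two $\ell$, partition the grid into squares of side $\ell$, called *$\ell$-cells*. The *center* of a cell is a fixed user in it whose distance from every outside user is at least $\ell/2$. Each model coordinate is summed on its own subcarrier, with symbols of power at most $Q$, by three nested operations.

**Beaming.** Let $K\ge2$. Some $\ell$-cells transmit, and all users of such a cell hold the same bit $a\in\{\pm1\}$. Each of these cells has at most $K^2$ *targets*. A target is the center of a silent $\ell$-cell, is assigned to only one transmitting cell, and lies within maximum-norm distance $K\ell$ of all users of that cell. User $u$ repeatedly sends

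$$
a\,\frac{\sqrt Q}{K^2}\sum_{v'}e^{-\mathrm j\phi_t^{v'u}}, \tag{5}
$$

where $v'$ runs over the targets of its cell. The phase correction is that of [1], and it makes $\ell^2$ signals add coherently at each target. Packets are sent bit by bit.

**Spreading.** To deliver a packet from one user to its whole $K\ell$-cell, first spread it over that user's $\ell$-cell. This cell beams it to the centers of the other $\ell$-cells inside the $K\ell$-cell. Those centers then spread it over their own $\ell$-cells in parallel. Nothing needs to be done in a $1$-cell.

**Summing.** For each coordinate, every cell has a *leader* among its users. For $s=2,4,\dots,n$, the leaders of the four quadrants of each $s$-cell send their partial sums to the leader of that cell, one quadrant per *stage*. The total then returns to all users along the reversed routes. There are $8\log_2n$ stages.

In a stage, each $s$-cell is divided into $m\times m$ *tiles* of side $q=s/m$. A route follows the row of tiles containing the quadrant leader, and then the column containing the cell leader. Time is divided into *epochs*. After a delay of fewer than $m$ epochs, the packet advances one tile per epoch: it is spread over its current tile, which beams it to the center of the next tile with $K=2$. A stage therefore lasts at most $3m$ epochs.

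Different coordinates have different leaders and delays, so each tile carries few coordinates at a time. Appendix A specifies these choices, together with $K$, $m$ and $Q$. The resulting training procedure is as follows.

> **Algorithm 1.** Every user starts from $\theta=0$. For $i=0,\dots,2R-1$:
> 1. User $u$ averages the gradients of $H$ fresh samples at $\theta$, obtaining $g_u$.
> 2. It rounds each entry of $g_u/\Delta$ to a neighboring integer, at random and without bias, obtaining $z_u$.
> 3. The network computes $z=\sum_uz_u$ modulo $2^b$, with entries read in $[-2^{b-1},2^{b-1})$.
> 4. Every user replaces $\theta$ by the projection of $\theta-\eta_i\Delta z/N$ onto the ball of radius $D$.
>
> The server outputs its final $\theta$.

### B. Performance Analysis

We first bound the duration of one aggregation.

**Theorem 1.** *Let each user hold $d$ integers modulo $2^b$, and let $0<\delta\le1/2$. Under (4), all users can learn all $d$ sums with probability at least $1-\delta$ in $\Lambda\,\tau\,b\log(Ndb/\delta)$ slots.*

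*Proof:* See Appendix A.

This gives the following learning guarantee.

**Theorem 2.** *Let AS1–AS3 hold, let $0<\varepsilon\le\mu D^2$, and put $\zeta=dNLD^2/\varepsilon$. With the parameters given in Appendix B, Algorithm 1 attains expected error at most $\varepsilon$ within*

$$
\frac{8LM^2}{\mu^2N\varepsilon}+\Lambda\,\kappa\,\tau\log^3\zeta
$$

*slots.*

*Proof:* See Appendix B.

The first term involves neither the channel nor the heterogeneity. To show that the second is needed, we bound what the server can find out about distant data. Given $r$, call a user $u$ *near* if $|u-o|_\infty\le r$, and *far* otherwise.

**Theorem 3.** *Let $\alpha>4$ and $1\le r\le n$. Let the local distributions depend in any way on a random vector $S\in\{\pm1\}^d$. Let $U$ consist of the shared randomness and all samples and private randomness of the near users. Every protocol with*

$$
T\le c\,\big(\tau_e(r)+\tau_p(r)\big) \tag{6}
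$$

*satisfies $I(S;\hat\theta\mid U,\Phi)\le d/16$. For $\alpha=5$, the constant $c$ in (6) is replaced by $c/\log^5N$.*

*Proof:* See Appendix C.

For $\alpha>5$, information thus travels at most $C\rho^{1/(\alpha-4)}$ grid steps per slot, although every user hears every other user. The consequences for learning are as follows.

**Theorem 4.** *The worst-case expected error of any $T$-slot protocol under AS1–AS3 is at least each of the following:*

1. *$M^2/(64\mu NT)$;*
2. *$M^2/\big(64\mu(2r+1)^2T\big)$, if $\alpha>4$ and (6) holds for some $r\in[1,n]$;*
3. *$\Gamma/16$, if $\alpha>4$ and (6) holds for $r=n/4$;*
4. *$\Gamma/(4N^2)$, if $T\le c\,d/\rho$.*

*Proof:* See Appendix D.

Together, the bounds determine the learning time.

**Corollary 1.** *Fix $\alpha>2$ and $\kappa$, and let $d$ and $\mu D^2/\varepsilon$ be bounded by a fixed power of $N$. For every $\rho\ge1$ and $\varepsilon<\Gamma/(4N^2)$,*

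$$
\frac1\Lambda\Big(\tau+\frac{M^2}{\mu N\varepsilon}\Big)\le T^\star(\varepsilon)\le\Lambda\Big(\tau+\frac{M^2}{\mu N\varepsilon}\Big), \tag{7}
$$

*where $\Lambda$ may also depend on $\kappa$ and on that power. If $d/\rho$ is of no larger order than the other terms of (2), then (7) holds for all $\varepsilon<\Gamma/16$.*

*Proof:* The upper bound is Theorem 2, since $\log\zeta=O(\log N)$. Parts 1, 3 and 4 of Theorem 4 give the lower bound term by term. ∎

Without heterogeneity, the server need not wait for the whole network.

**Corollary 2.** *Let $\Gamma=0$ and $\alpha>4$, and fix $d,\rho,\mu,L,D$ and $M>0$. Put $\omega=\min(\alpha-4,1)/2$. For every $a>0$,*

$$
T^\star(N^{-a})=N^{\max\{a-1,\;a\omega/(1+\omega)\}+o(1)}.
$$

*Proof:* All $f_u$ have the minimizer $\theta^\star$, and Appendix B bounds the distance to it. We may therefore run Algorithm 1 only on a cell that contains the server and has $N'\asymp\min(N,N^{a/(1+\omega)})$ users. This takes $(N'^{\omega}+N^a/N')N^{o(1)}$ slots.

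Conversely, (6) holds for $r=T^{1/(2\omega)}N^{o(1)}$. Part 2 of Theorem 4, or part 1 if $r>n$, bounds the error below by $T^{-1-1/\omega}N^{-o(1)}$. Part 1 also gives the exponent $a-1$. ∎

Until the whole network is reached, the optimal error for homogeneous data therefore decays as $T^{-(\alpha-2)/(\alpha-4)}$ for $4<\alpha<5$, and as $T^{-3}$ for $\alpha\ge5$, up to factors $N^{o(1)}$. For heterogeneous data it remains of order at least $\Gamma$ during this period.

### C. Extension to Average Power Constraints

The power constraint in [1] is imposed in expectation. Relaxing (4) in this way changes the law.

**Proposition 1.** *If (4) is replaced by $\mathbb E[\|x_t^u\|^2\mid\Phi]\le P$, then Corollary 1 holds with $\tau_p$ deleted from (2).*

*Proof:* See Appendix E.

For fixed $d$ and $\rho$, the time $\tau_p(n)$ exceeds $\tau_e(n)$ by a power of $N$ whenever $\alpha>4$. Hence no argument that uses only the second moments of the channel inputs can prove (7).

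### D. Discussion

Single-stage COTAF must invert channels whose power gain is of order $n^{-\alpha}$ if all users are to participate. The noise term in [1, Thm. 3] then falls below $\varepsilon$ after order $dn^\gamma/(\rho\varepsilon)$ rounds. In Theorem 2, the channel term depends only polylogarithmically on $1/\varepsilon$. Algorithm 1 obtains this by using superposition to pool the power of users who hold the same packet. Unlike COTAF, it quantizes the updates and decodes at every stage.

Schemes that advance one grid step per slot need order $\sqrt N$ slots to reach all users. For fixed $d$ and $\rho$, this exponent is optimal exactly when $\alpha\ge5$.

The results have several limitations. They assume a regular grid, and they do not charge for synchronization or phase estimation. Independent phases are a standard idealization that can fail in very large networks [18]. We have not determined the factor $\Lambda$ or the optimal dependence on $\kappa$.

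## IV. Evaluation of the Scaling Law

The table lists the exponent of $N$ in $\tau$. The entries are computed from (2) and are not simulation results.

| Regime | $\alpha=3$ | $\alpha=4.5$ | $\alpha=6$ |
|---|---|---|---|
| $d$ and $\rho$ fixed | $0$ | $1/4$ | $1/2$ |
| $d=N^{1/4}$, $\rho$ fixed | $1/4$ | $5/16$ | $1/2$ |
| $d=\rho=N^{1/4}$ | $0$ | $1/10$ | $3/8$ |
| $d=\rho=N$ | $0$ | $1/10$ | $1/4$ |

Rows one, three and four all have a fixed SNR per subcarrier. At this SNR, a larger model is aggregated in fewer slots when $\alpha>4$. The reason is that its coordinates take different routes, so each relay can concentrate its power on the few coordinates it currently carries.

## V. Conclusions

We characterized, up to subpolynomial factors, the time that an extended wireless network needs to learn from heterogeneous data. A multi-stage scheme attains the statistical rate of error-free FL after a delay governed by (2), and no protocol shortens this delay by a power of $N$. The law changes at two path-loss exponents. Distance starts to cost polynomial time above $\alpha=4$, and information has a finite speed above $\alpha=5$.

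## Appendix

### A. Proof of Theorem 1

We bound the durations of beaming and spreading, construct a schedule that satisfies (4), and then choose the tile size. Let $\delta'=\delta/(dbN^6)$. One *unit* of time is $b\log(1/\delta')$ slots.

**Lemma A.1.** *Beaming $b$ bits, with error probability at most $\delta'$ per bit and target, takes at most $C\big[1+K^{\alpha+4}(\ell^{-2}+\ell^\gamma/Q)\big]$ units.*

*Proof:* The symbol (5) has power at most $Q$. A target $v$ of the cell $\mathcal B$ receives $aA+Y+w$, where

$$
A=\frac{\sqrt Q}{K^2}\sum_{u\in\mathcal B}\|u-v\|^{-\alpha/2},\qquad A^2\ge c\,QK^{-\alpha-4}\ell^{-\gamma}.
$$

The interference $Y$ has one term for each transmitter $u$ and each target $v'\ne v$ of the cell of $u$. That term contains the phase $\phi_t^{v'u}$, which occurs in no other term. The terms are therefore centered and uncorrelated. All transmitters are at distance at least $\ell/2$ from $v$, so

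$$
\mathbb E|Y|^2\le\frac{Q}{K^2}\sum_{\|u-v\|\ge\ell/2}\|u-v\|^{-\alpha}\le CQ\ell^{2-\alpha}.
$$

Hence $(\mathbb E|Y|^2+1)/A^2\le CK^{\alpha+4}(\ell^{-2}+\ell^\gamma/Q)$.

By Chebyshev's inequality, the real part averaged over $\lceil4(\mathbb E|Y|^2+1)/A^2\rceil$ slots has sign $a$ with probability at least $3/4$. A majority vote over $O(\log(1/\delta'))$ independent averages gives the claim. ∎

**Lemma A.2.** *Spreading simultaneously in any family of $q$-cells takes at most $\Lambda(1+q^{\gamma_+}/Q)$ units.*

*Proof:* Use the sides $1=\ell_0<\dots<\ell_J=q$, with $\ell_{i+1}=K_i\ell_i$. The recursion performs fewer than $2^J$ successive beaming steps. By Lemma A.1, a step at level $i$ takes at most $C(1+q^{\gamma_+}/Q)(1+G_i)$ units, where

$$
G_i=K_i^{\alpha+4}\big(\ell_i^{-2}+\ell_i^\gamma q^{-\gamma_+}\big).
$$

Suppose that $\alpha\ne4$. Put $p=\min(2,|\gamma|)$ and $k_i=\min(\ell_i,q/\ell_i)$. The parenthesis in $G_i$ is at most $2k_i^{-p}$. Let $K_i$ be the largest power of two not exceeding $\max(2,k_i^{p/(\alpha+4)})$. Then $K_i\le q/\ell_i$ and $G_i\le C$.

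With $x_i=\log_2\ell_i$ and $X=\log_2q$, this choice gives

$$
x_{i+1}-x_i\ge\max\{1,\;c\min(x_i,X-x_i)\}.
$$

So $x_i$ grows geometrically until it reaches $X/2$, and then $X-x_i$ shrinks geometrically. Thus $J\le C\log(2+X)$ and $2^J\le\Lambda$.

If $\alpha=4$, take $K_i=\min(q/\ell_i,2^{\lceil\sqrt X\rceil})$. Then $J\le\sqrt X+1$ and $G_i\le2K_i^8\le\Lambda$. ∎

**Meeting the power limit.** Draw every leader uniformly from its cell, and every delay uniformly from $\{0,\dots,m-1\}$, all independently.

Fix a stage, an epoch and a tile. The route of a given coordinate uses the tile only if the tile lies in the row of the quadrant leader or in the column of the cell leader. This has probability at most $3/m$. Given the route, the packet occupies the tile in that epoch with probability at most $1/m$.

The number of coordinates in the tile is thus a sum of independent indicators with mean at most $3d/m^2$. By the Chernoff bound, such a sum reaches a level $W$ with probability at most $2^{-W}$ whenever $W$ is at least six times its mean. Take

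$$
W=18d/m^2+6\log_2N.
$$

There are fewer than $N^6$ triples of stage, epoch and tile. Some choice of leaders and delays therefore keeps every load below the corresponding $W$. Fix that choice and set $Q=\rho/W$. A user transmits only on the subcarriers whose packets are in its tile, so (4) always holds.

By Lemmas A.1 and A.2, a stage then lasts at most $\Lambda\,g(m)$ units, where

$$
g(m)=m+\frac{m\,(s/m)^{\gamma_+}}{\rho}+\frac{d\,(s/m)^{\gamma_+}}{m\rho}. \tag{A.1}
$$

**Choosing the tiles.** We find $m\in[1,s]$ with $g(m)\le C\tau$. Rounding $m$ down to a power of two changes only the constant. Write $\bar\tau_e=\max(1,\tau_e(n))$. If $\gamma>0$ and $m\ge\bar\tau_e$, the third term of (A.1) is at most $m$.

- If $\gamma\le0$, take $m=1$.
- If $0<\gamma<1$, take $m=\min(s,\sqrt d,\bar\tau_e)$. The first term is at most $\bar\tau_e$, and the second is at most the third. For the three possible values of $m$, the third term is at most $d/\rho$, $\tau_p(n)$ and $\bar\tau_e$, respectively.
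- If $\gamma\ge1$, take $m=\min\{s,\max(\bar\tau_e,\tau_p(n))\}\le\tau$. If $m=s$, then $g(m)\le2m+d/\rho$. Otherwise, each term is at most $m$.

Summing over the stages gives $\Lambda\tau$ units. At most $dbN^6$ bit decisions are made. Each is the first wrong one with probability at most $\delta'$, so the failure probability is at most $\delta$. ∎

### B. Proof of Theorem 2

Set

$$
R=\lceil\kappa\ln\zeta\rceil,\qquad H=\max\Big\{1,\Big\lceil\frac{4LM^2}{\mu^2NR\varepsilon}\Big\rceil\Big\},\qquad \Delta^2=\frac{\mu^2\varepsilon}{dL}.
$$

For $0\le i<R$, use the step sizes $\eta_i=1/L$ and $\eta_{R+i}=1/(\mu(i+\kappa))$.

**The ideal run.** Suppose first that all sums are exact. The aggregated gradient is then unbiased, with variance at most $V=M^2/(NH)+d\Delta^2/(4N)$. A gradient step with $\eta\le1/L$ contracts distances by $1-\mu\eta$, and the projection does not increase the distance to $\theta^\star$. Hence $e_i=\mathbb E\|\theta_i-\theta^\star\|^2$ satisfies

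$$
e_{i+1}\le(1-\mu\eta_i)^2e_i+\eta_i^2V.
$$

The first $R$ steps give $e_R\le D^2\zeta^{-2}+V/(\mu L)$. The remaining steps satisfy

$$
(i+\kappa)^2e_{R+i+1}\le(i+\kappa-1)^2e_{R+i}+V/\mu^2.
$$

Summing these inequalities gives $e_{2R}\le D^2\zeta^{-2}+V/(\mu^2R)$. By smoothness, the ideal run has expected error at most $Le_{2R}/2\le3\varepsilon/8$.

**Overflow and decoding errors.** By AS1 and AS3, $\|\nabla f_u(\theta^\star)\|\le\sqrt{2L\Gamma}\le LD$. Thus $\mathbb E\|g_u\|^2\le10L^2D^2$ throughout the ball. Since $\zeta\ge dN\kappa$, the ideal run satisfies $\mathbb E\|\sum_uz_u\|^2\le11\zeta^4$.

By Markov's inequality, some $b=O(\log\zeta)$ makes the overflow probability at most $1/(4R\zeta)$ per round. Apply Theorem 1 with $\delta=1/(4R\zeta)$. The actual and ideal runs then differ with probability at most $1/\zeta$. The error never exceeds $2LD^2$, so this event adds at most $2LD^2/\zeta\le\varepsilon/2$.

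The total duration is at most $2R(H+\Lambda\tau\log^2\zeta)$, which gives the stated bound. ∎

### C. Proof of Theorem 3

We follow the server's knowledge backwards in time. Lemma C.1 provides two ways to remove a weak observation from a mutual information. Applying them to the channel, scale by scale, produces a growing random set of users. Lemma C.2 bounds both the probability that this set reaches a far user and the information that crosses its boundary.

All mutual informations below are conditional on $U$ and on $\Phi=\phi$, and we average over $\phi$ at the end.

**Lemma C.1.** *Let $z=x+w$, where $w\sim\mathcal{CN}(0,I)$ is independent of $(S,U,V,x)$, and $x$ is a function of a random variable $X$.*

*(a) If $\mathbb E\|x\|^2\le a$, then $I(S;V,z)\le I(S;V)+a$.*

*(b) If $\|x\|^2\le a$ always, then with $\eta=\min(1,Ca)$,*

$$
I(S;V,z)\le(1-\eta)I(S;V)+\eta I(S;V,X).
$$

Part (b) is a standard strong data processing inequality; compare [11], [17]. We include a short proof.

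*Proof:* For (a), $I(S;z\mid V)\le h(z)-h(w)\le a$, where $h$ denotes differential entropy.

For (b), data processing lets us assume $a\le1$. Let $p_1,p_2$ be distributions on the ball $\|x\|^2\le a$, with total variation distance $\delta$. Write $p_1-p_2=\delta(p_3-p_4)$, where $p_3,p_4$ are distributions on the same ball. Let $\tilde p_i$ be the output density for the input $p_i$, and let $\varphi_x$ be the density of $\mathcal{CN}(x,I)$.

If $\bar x$ is the mean of $p_2$, Jensen's inequality gives $\tilde p_2\ge e^{-a}\varphi_{\bar x}$. For $x$ in the ball,

$$
\int\frac{(\varphi_x-\varphi_{\bar x})^2}{\varphi_{\bar x}}=e^{2\|x-\bar x\|^2}-1\le e^{8a}-1.
$$

The $\chi^2$ bound on divergence, the triangle inequality and Pinsker's inequality now yield

$$
\mathrm{KL}(\tilde p_1\|\tilde p_2)\le\delta^2\int\frac{(\tilde p_3-\tilde p_4)^2}{\tilde p_2}\le4e^a(e^{8a}-1)\delta^2\le Ca\,\mathrm{KL}(p_1\|p_2).
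$$

Take $p_1$ and $p_2$ to be the laws of $x$ given $(S,U,V)$ and given $(U,V)$. Averaging gives $I(S;z\mid V)\le\eta I(S;X\mid V)$, and the chain rule proves (b). ∎

**Splitting the channel.** The *scales* are $\ell=1,2,4,\dots,n/2$. A link $(u,v)$ has scale $\ell$ if $\ell\le|u-v|_\infty<2\ell$. Given weights $\lambda_\ell\ge0$ with sum at most one, split each receiver's noise into independent parts, one per scale, with variances at least $\lambda_\ell$.

For a slot $t$ and an $\ell$-cell $\mathcal B$, the *component* $(t,\mathcal B)$ lists, for each user in $\mathcal B$, the sum of the signals arriving over links of scale $\ell$ plus the noise part of that scale. Each reception (3) is a sum of entries of components.

The transmitters of a component lie in a set $\mathcal B^+$ of at most $25\ell^2$ users. Each of them is within maximum-norm distance $3\ell$ of every user in $\mathcal B$.

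The gain matrix $G_{t,\mathcal B}$ has independent centered entries of modulus at most $\ell^{-\alpha/2}$. A $k\times k'$ matrix with independent centered entries bounded by one has expected squared operator norm at most $C(k+k')$; this follows from [19, Thm. 4.4.5], applied to the real and imaginary parts. By (4), the signal energy of the component divided by its noise variance is therefore at most

$$
a_{t,\mathcal B}=\frac{25\ell^2\rho\,\|G_{t,\mathcal B}\|^2}{\lambda_\ell},\qquad\text{where}\quad\mathbb E\,a_{t,\mathcal B}\le\frac{C\rho\,\ell^{-\gamma}}{\lambda_\ell}. \tag{C.1}
$$

**Lemma C.2.** *Put $\nu=r/(2T)$. Let $\mathcal R$ and $\mathcal P$ be disjoint sets of scales that together contain every scale $\ell>\nu/3$. Suppose that $\mathcal P$ is empty, or consists of all scales $\ell\ge\ell_*$ for some real $\ell_*\in(0,r]$. Then*

$$
I(S;\hat\theta\mid U,\Phi)\le C\rho T\Big(\frac{dZ^5}{r}+\frac{r}{\ell_*^{1+\gamma}}\Big), \tag{C.2}
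$$

*where $Z=\sum_{\ell\in\mathcal R}\beta_\ell^{1/5}$ and $\beta_\ell=\ell^{-\gamma}\min(\ell,r)$. The second term is omitted if $\mathcal P$ is empty.*

*Proof:* Take $\lambda_\ell=\beta_\ell^{1/5}/(2Z)$ on $\mathcal R$, take $\lambda_\ell=\frac12(1-2^{-\gamma/2})(\ell_*/\ell)^{\gamma/2}$ on $\mathcal P$, and take $\lambda_\ell=0$ elsewhere.

**The random cut.** Given $\Phi$, declare each component with scale in $\mathcal R$ *open* independently, with the probability $\min(1,Ca_{t,\mathcal B})$ from Lemma C.1(b). Define

$$
g_t=\lfloor\nu(T-t+1)\rfloor-\lfloor\nu(T-t)\rfloor.
$$

These numbers sum to at most $r/2$, and any $k$ consecutive ones sum to at least $\lfloor\nu k\rfloor$.

Start from $A_T=\{o\}$. Let $A_t'$ be the set of users within maximum-norm distance $g_t$ of $A_t$. Form $A_{t-1}$ by adding to $A_t'$ the set $\mathcal B^+$ of every open component $(t,\mathcal B)$ whose cell meets $A_t$. Call a component $(t,\mathcal B)$ *charged* if its scale is in $\mathcal P$, its cell meets $A_t$, and $\mathcal B^+\not\subseteq A_t'$.

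Give every user all its samples and randomness at time zero. Let $X_t^A$ be everything that the users in $A$ know after slot $t$, and put $J_t(A)=I(S;X_t^A)$.

Since $o\in A_t$, the variable $X_t^{A_t}$, including the downlink message, is determined by $X_{t-1}^{A_t'}$ and by the slot-$t$ components whose cells meet $A_t$. We remove these components one at a time.

- For a component with scale in $\mathcal R$, use Lemma C.1(b) with $X=X_{t-1}^{\mathcal B^+}$.
- For a charged component, use Lemma C.1(a).
- Every other component has $\mathcal B^+\subseteq A_t'$. For scales outside $\mathcal R\cup\mathcal P$, this holds because $3\ell\le\lfloor\nu\rfloor\le g_t$. Such a component is a function of $X_{t-1}^{A_t'}$ and independent noise, so removing it costs nothing.

Taking the expectation over the openings in slot $t$, we obtain

$$
J_t(A_t)\le\mathbb E\,J_{t-1}(A_{t-1})+\sum_{\mathcal B:\,(t,\mathcal B)\text{ charged}}a_{t,\mathcal B}.
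$$

Iterate this inequality from $t=T$. If some $A_t$ contains a far user, an event we call *escape*, stop and use $J_t(A_t)\le d$. Otherwise we end with $J_0(A_0)=0$, because $U$ determines $X_0^{A_0}$. Averaging over $\Phi$ gives

$$
I(S;\hat\theta\mid U,\Phi)\le d\,\Pr(\text{escape})+\mathbb E\sum_{\text{charged before stopping}}a_{t,\mathcal B}. \tag{C.3}
$$

**The total charge.** Before stopping, a charged cell contains a near user. At scale $\ell$ there are at most $C\max(r/\ell,1)^2$ such cells.

Once a cell meets $A_t$, its set $\mathcal B^+$ is absorbed within $\lceil3\ell/\nu\rceil$ dilations. The cell is therefore charged in at most $\min(T,3\ell/\nu)$ slots. So at each scale $\ell\ge\ell_*$, the number of charged components is at most $CT\max(r/\ell,1)\le CTr/\ell_*$.

Whether $(t,\mathcal B)$ is charged before stopping depends only on the phases and openings of later slots. It is thus independent of $a_{t,\mathcal B}$. By (C.1), the last term of (C.3) is at most

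$$
\frac{C\rho Tr}{\ell_*}\sum_{\ell\ge\ell_*}\ell^{-\gamma}(\ell/\ell_*)^{\gamma/2}\le\frac{C\rho Tr}{\ell_*^{1+\gamma}}.
$$

**The escape probability.** We count paths one scale at a time, as is done for greedy lattice animals [16]. Lengths are measured in the maximum norm.

Escape gives a walk from $o$ to a far user with one move per slot. A move is either a dilation step or a *jump* through an open component. The dilation steps have total length at most $r/2$, and a jump of scale $\ell$ has length at most $3\ell$. The scales of the jumps therefore sum to more than $r/6$.

Retain the jumps up to the first one at which this sum reaches $r/6$. Their starting points lie on a walk from $o$ of length at most $r$, and their values of $\min(\ell,r)$ sum to at least $r/6$. Since $\sum_\ell\lambda_\ell\le1$, some $\ell\in\mathcal R$ has at least

$$
k=k_\ell=\Big\lceil\frac{\lambda_\ell\,r}{6\min(\ell,r)}\Big\rceil\ge1
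$$

retained jumps. We count the possibilities for the first $k$ of them.

Index the $\ell$-cells by $\mathbb Z^2$, and list the cell of $o$ followed by the cells of these jumps. The $k$ successive differences form a vector in $\mathbb Z^{2k}$ whose absolute entries sum to at most $2(r/\ell+k)\le14k/\lambda_\ell$. The number of such vectors is at most

$$
2^{2k}\binom{\lfloor14k/\lambda_\ell\rfloor+2k}{2k}\le(C/\lambda_\ell)^{2k}.
$$

The slots can be chosen in at most $\binom Tk\le\big(CT\min(\ell,r)/(\lambda_\ell r)\big)^k$ ways. Different slots have independent phases, so by (C.1) the $k$ components are all open with probability at most $(C\rho\ell^{-\gamma}/\lambda_\ell)^k$. Multiplying these three bounds gives

$$
\Pr(\text{escape})\le\sum_{\ell\in\mathcal R}\Big(\frac{C\rho T\beta_\ell}{r\lambda_\ell^4}\Big)^{k_\ell}\le\sum_{\ell\in\mathcal R}(\lambda_\ell\,y)^{k_\ell},\qquad y=\frac{C\rho TZ^5}{r}.
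$$

If $y\le1$, the last sum is at most $y$. If $y>1$, the bound $\Pr(\text{escape})\le y$ is trivial. This proves (C.2). ∎

**Choosing the scales.** We apply Lemma C.2 in three ways.

1. Take $\mathcal R=\emptyset$ and $\ell_*=\nu/3$. The bound (C.2) is at most $C\rho T^{2+\gamma}r^{-\gamma}=Cd\,(T/\tau_e(r))^{2+\gamma}$.
2. For $\gamma<1$, take $\ell_*=r/\sqrt d$ and $\mathcal R=\{\ell<\ell_*\}$. Then $Z^5\le C\ell_*^{1-\gamma}$, and both terms of (C.2) are at most $Cd\,T/\tau_p(r)$.
3. For $\gamma\ge1$, take $\mathcal P=\emptyset$ and $\mathcal R=\{\ell>\nu/3\}$. If $\gamma>1$, then $Z^5\le C\nu^{1-\gamma}$, and the bound is at most $Cd\,(T/\tau_p(r))^\gamma$. If $\gamma=1$, then $Z\le\log_2n$, and the bound is at most $Cd\,(T/\tau_p(r))\log^5N$.

Use the choice that corresponds to the larger of $\tau_e(r)$ and $\tau_p(r)$. Under (6) with $c$ small enough, the resulting bound is at most $d/16$. ∎

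### D. Proof of Theorem 4

Use the loss $l(\xi;\theta)=\frac\mu2\|\theta-\xi\|^2$, and let $S$ be uniform on $\{\pm1\}^d$. Each problem below has $\theta^\star=aS$ for some $a\ge0$.

**From information to error.** Suppose that $I(S;\hat\theta)\le d/8$. Let $p_i$ be the probability that the sign of $\hat\theta_i$ differs from $S_i$. Independence of the $S_i$, together with the inequalities of Fano and Pinsker, gives $\sum_i2(1/2-p_i)^2\le d/8$. Hence $\sum_ip_i\ge d/4$, and

$$
\mathbb E F(\hat\theta)-F^\star\ge\mu da^2/8. \tag{D.1}
$$

To verify the hypothesis we use $I(S;\hat\theta)\le I(S;U)+I(S;\hat\theta\mid U,\Phi)$.

**Parts 1 and 2.** We may assume $M>0$. Give every user the distribution $\mathcal N\big(aS,\frac{M^2}{\mu^2d}I_d\big)$. For part 1, regard all users as near and put $k=NT$. For part 2, put $k=(2r+1)^2T$. Choose $da^2=M^2/(8\mu^2k)$, so that AS1–AS3 hold.

The near users have at most $k$ samples. Comparing their law with the centered Gaussian gives

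$$
I(S;U)\le k\,\frac{da^2}{2M^2/(\mu^2d)}=\frac d{16}.
$$

The conditional information is zero in part 1, and is at most $d/16$ in part 2 by Theorem 3. Now (D.1) gives the error $M^2/(64\mu k)$.

**Part 3.** Put $a_0^2=2\Gamma/(\mu d)$. Let the near users always observe $0$, and the far users always observe $a_0S$. Then AS1–AS3 hold, and $U$ is independent of $S$. At most $(n/2+1)^2\le N/2$ users are near, so $a\ge a_0/2$. Theorem 3 and (D.1) give the error $\Gamma/16$.

**Part 4.** Let one user $u\ne o$ observe $a_0S$, and let all others observe $0$. Then $a=a_0/N$. The other users can jointly subtract their own transmissions from their receptions. What remains in each slot is noise plus a signal of energy at most $\rho\sum_{v\ne u}\|u-v\|^{-\alpha}\le C\rho$. Lemma C.1(a), applied slot by slot, gives $I(S;\hat\theta)\le C\rho T\le d/8$. By (D.1), the error is at least $\Gamma/(4N^2)$. ∎

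### E. Proof of Proposition 1

For the converse, the first choice of scales in Appendix C and part 4 in Appendix D use only Lemma C.1(a). That inequality needs only the expected energy given $\Phi$. All lower bounds other than $\tau_p$ therefore remain valid.

For the algorithm, draw the leaders and delays from shared randomness, and set $Q=\rho m^2/(3d)$. A user is active on a given subcarrier in a given slot with probability at most $3/m^2$, so its expected power is at most $\rho$. The middle term of (A.1) then disappears. The choice $m=\min(s,\bar\tau_e)$ bounds the other two terms by $C(1+d/\rho+\tau_e(n))$. Appendix B applies unchanged. ∎

## References

[1] T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," *IEEE Trans. Signal Process.*, 2021; arXiv:2009.12787.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

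[3] O. Aygün, M. Kazemi, D. Gündüz, and T. M. Duman, "Hierarchical over-the-air federated edge learning," in *Proc. IEEE ICC*, 2022.

[4] H. Xing, O. Simeone, and S. Bi, "Federated learning over wireless device-to-device networks: Algorithms and convergence analysis," *IEEE J. Sel. Areas Commun.*, 2021.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[6] A. Özgür, O. Lévêque, and D. Tse, "Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks," *IEEE Trans. Inf. Theory*, 2007.

[7] B. Nazer, A. G. Dimakis, and M. Gastpar, "Local interference can accelerate gossip algorithms," *IEEE J. Sel. Topics Signal Process.*, 2011.

[8] M. Nokleby, W. U. Bajwa, R. Calderbank, and B. Aazhang, "Toward resource-optimal consensus over the wireless medium," *IEEE J. Sel. Topics Signal Process.*, 2013; arXiv:1208.3251.

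[9] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," *IEEE Trans. Inf. Theory*, 2017.

[10] W. S. Evans and L. J. Schulman, "Signal propagation and noisy circuits," *IEEE Trans. Inf. Theory*, 1999.

[11] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. Springer, 2017.

[12] B. Haeupler, D. Wajc, and G. Zuzic, "Network coding gaps for completion times of multiple unicasts," in *Proc. IEEE FOCS*, 2020.

[13] M. C. Tran et al., "Optimal state transfer and entanglement generation in power-law interacting systems," *Phys. Rev. X*, 2021; arXiv:2010.02930.

[14] T. Kuwahara and K. Saito, "Strictly linear light cones in long-range interacting systems of arbitrary dimensions," *Phys. Rev. X*, 2020.

[15] S. Chatterjee and P. S. Dey, "Multiple phase transitions in long-range first-passage percolation on square lattices," *Comm. Pure Appl. Math.*, 2016.

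[16] J. B. Martin, "Linear growth for greedy lattice animals," *Stochastic Process. Appl.*, 2002.

[17] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," *IEEE Trans. Inf. Theory*, 2022; arXiv:2010.01987.

[18] M. Franceschetti, M. D. Migliore, and P. Minero, "The capacity of wireless networks: Information-theoretic and physical limits," *IEEE Trans. Inf. Theory*, 2009.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
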